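# Multivariate Newton Interpolation, One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree at most $n$ in $m$ variables has $N=\binom{m+n}{n}$ coefficients. Hecht, Hoffmann, Cheeseman and Sbalzarini showed that $N$ unisolvent nodes and the interpolant of a given function, in normal or Newton form, can be computed in $O(N^2)$ time and $O(N)$ memory. Here arithmetic and function values have unit cost, and a grid is stored by its one-dimensional generators. We give a short, self-contained proof. It adds one node at a time, obtains both forms from the same loop, and needs a single lemma on listing products. That lemma also gives values and first partial derivatives of the Newton form in $O(N)$ time, and integrals over axis-parallel boxes in $O(nN)$ time. The uniform convergence claimed in the same paper cannot be reproved: we show that it fails for $m\ge2$ when the Chebyshev points are taken in the order given there.

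## 1 Introduction

Many numerical methods replace a function of several variables by a polynomial that matches it at finitely many points. Write $\Pi_{m,n}$ for the real polynomials in $m$ variables of total degree at most $n$, and put $N=\dim\Pi_{m,n}=\binom{m+n}{n}$. The underlying task is the *polynomial interpolation problem*.

**Problem 1 (PIP).** Given $m$, $n$ and $f:\mathbb R^m\to\mathbb R$:

i) find a *unisolvent* set of $N$ nodes, that is, a set on which any prescribed values are taken by exactly one member of $\Pi_{m,n}$;

ii) compute the polynomial $Q_f\in\Pi_{m,n}$ that agrees with $f$ on this set.

Gaussian elimination on the Vandermonde matrix takes cubic time and quadratic memory. The central theorem of Hecht, Hoffmann, Cheeseman and Sbalzarini [1, Main Result I] says that quadratic time and linear memory suffice, uniformly in $m$ and $n$.

The nodes used are triangular parts of tensor grids, whose unisolvence is classical [8, 9]. The work lies in the cost estimate. In [1] the problem is split along hyperplanes, and a multivariate divided difference scheme is built on the resulting tree. Shorter versions of this argument, giving the Newton form for all downward closed index sets, appear in [2, Theorem 3.3] and [3, Theorem 5].

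A second line of work applies univariate transforms one coordinate at a time [5, 6, 7]. The simplest account we know is that of Fischer, Kallmayer and Wennmann [6, Theorem 5]. It factors inverse Vandermonde matrices, recurses on the dimension, and finds the normal form in time $N\cdot\mathrm{poly}(m,n)$.

### 1.1 Statement of Contribution

We show that the theorem needs no splitting into interpolation subproblems, no divided differences and no matrix factorization. Two observations suffice.

R1) Adding a multiple of the next Newton polynomial corrects the value at the next node and preserves the values at all earlier nodes.

R2) In monomial coordinates, this step needs two vectors: the values of the monomials at the node, and the coefficients of the Newton polynomial. Both have entries of the form $u_1(\alpha_1)\cdots u_m(\alpha_m)$, and any such vector can be listed in $O(N)$ time.

R1 is Newton's update, used on these grids by Chkifa, Cohen and Schwab [4]. Our contribution is to combine it with R2. Unisolvence, both forms of the interpolant, and both cost bounds then come from one loop.

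### 1.2 Paper Outline

Section 2 states the results. Sections 3 and 4 prepare the proofs of Main Results I and II of [1], which are given in Section 5. Section 6 concerns the approximation claims of [1] and is not needed for those proofs. Section 7 compares the argument with earlier ones.

## 2 Main Results

Let $m,n\ge1$; for $n=0$ the interpolant is a single value of $f$. Order
$$A=\{\alpha\in\mathbb N_0^m:\ |\alpha|=\alpha_1+\dots+\alpha_m\le n\}$$
lexicographically. For each $i\le m$ fix distinct real *generators* $p_{i,0},\dots,p_{i,n}$, for instance $p_{i,j}=j$. The *Newton nodes* $p_\alpha$ and *Newton polynomials* $N_\alpha$, for $\alpha\in A$, are
$$p_\alpha=(p_{1,\alpha_1},\dots,p_{m,\alpha_m}),\qquad N_\alpha(x)=\prod_{i=1}^m\omega_{i,\alpha_i}(x_i),\qquad \omega_{i,k}(t)=\prod_{j<k}(t-p_{i,j}).$$
The *normal form* of a polynomial is $\sum a_\alpha x^\alpha$, and its *Newton form* is $\sum c_\alpha N_\alpha$.

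As in [1], an arithmetic operation or a value of $f$ costs $O(1)$, and a number occupies one memory cell. The constants in all cost bounds are absolute. The nodes are produced one after another and stored through their generators, since a full list of coordinates would itself have $mN$ entries.

**Theorem 1 (Main Result I of [1]).** *For every choice of generators, the Newton nodes are unisolvent. For every $f:\mathbb R^m\to\mathbb R$, one can compute in $O(N^2)$ time and $O(N)$ memory these nodes and*

i) *the coefficients of $Q_f$ in normal form;*

ii) *the coefficients of $Q_f$ in Newton form.*

The next theorem concerns computing with the Newton form. Its part ii) improves the bound $O(nN)$ of [1].

**Theorem 2 (Main Result II of [1]).** *Given $Q\in\Pi_{m,n}$ in Newton form, one can compute*

i) *the value $Q(x)$ at any $x\in\mathbb R^m$ in $O(N)$ time;*

ii) *any first partial derivative $\partial_jQ(x)$ in $O(N)$ time;*

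iii) *the integral of $Q$ over any axis-parallel box in $O(N+mn^2)\subseteq O(nN)$ time.*

For the last theorem let $\Omega=[-1,1]^m$, let $\|\cdot\|$ be the maximum norm on $\Omega$, and write $S_nf=Q_f$. Main Result III of [1] asserts, among other things, that Chebyshev generators give $\|f-S_nf\|\to0$ for all periodic $f\in H^k(\Omega)$ with $k>m/2$. Part i) below refutes this. Part ii) is a valid error bound of classical type.

**Theorem 3 (On Main Result III of [1]).**

i) *Let $m\ge2$ and $p_{i,j}=\cos\frac{(2j+1)\pi}{2n+2}$, in the order of [1, Eq. (1)]. There is a smooth $f\ne0$, compactly supported in the interior of $\Omega$, with $S_nf=0$ for all $n$. For every integer $k>m/2$, the norm of $S_n:H^k(\Omega)\to C^0(\Omega)$ grows faster than any power of $n$.*

ii) *For any generators in $[-1,1]$, any $f\in C^{n+1}(\Omega)$ and any $x\in\Omega$,*
$$|f(x)-S_nf(x)|\le\sum_{|\alpha|=n+1}\frac{\|\partial^\alpha f\|}{\alpha!}\,|N_\alpha(x)|,\tag{1}$$
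*where $N_\alpha$ is defined by the same formula as above.*

**Remark 1.** Our nodes are the *canonical* Newton nodes of [1], in the form later used in [2, Corollary 2.8] and [3, Corollary 1]. The definition in [1, Section 6.1] has an extra clause that resets some leading coordinates to the last generator. Read literally, it puts all nodes in one hyperplane, so we omit it. Affine images of the nodes are handled by a change of variables, as in [1].

## 3 Newton Interpolation in Dimension 1

From the univariate theory we need only the recurrences
$$\omega_{i,k+1}=(t-p_{i,k})\,\omega_{i,k},\qquad \omega_{i,k+1}'=(t-p_{i,k})\,\omega_{i,k}'+\omega_{i,k},\qquad \omega_{i,0}=1.\tag{2}$$
They give the values and derivatives of $\omega_{i,0},\dots,\omega_{i,n}$ at a point in $O(n)$ time in total. The first also gives the coefficient list of $\omega_{i,k+1}$ from that of $\omega_{i,k}$ in $O(n)$ time.

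## 4 Multivariate Polynomials

The set $A$ contains the multiples $e_i,2e_i,\dots,ne_i$ of each unit vector. Hence
$$mn<N.\tag{3}$$
A *table* is an array of numbers $u_i(k)$, with rows $1\le i\le m$ and columns $0\le k\le n$. By (3) it has size $O(N)$. Its *product vector* is
$$\big(u_1(\alpha_1)\cdots u_m(\alpha_m)\big)_{\alpha\in A}\in\mathbb R^N.$$

**Lemma 1.** *The product vector of a table can be computed in $O(N)$ time and memory.*

*Proof.* Compute $z_{m+1}=1$ and $z_i=u_i(0)z_{i+1}$ for $i=m,\dots,1$. Then call $\mathrm{List}(1,n,1)$, where

> $\mathrm{List}(i,d,w)$: if $i>m$ or $d=0$, output $wz_i$. Otherwise call $\mathrm{List}(i+1,\,d-k,\,w\,u_i(k))$ for $k=0,\dots,d$.

Each call represents a choice of $\alpha_1,\dots,\alpha_{i-1}$, with remaining degree $d$ and partial product $w$. If $i>m$ or $d=0$, any remaining entries of $\alpha$ must be zero. So the outputs are the $N$ required products, in lexicographic order.

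Every call without output makes at least two further calls, so there are fewer than $2N$ calls in all. At most $m+1$ are open at once. ∎

## 5 Multivariate Interpolation

### 5.1 Adding One Node at a Time

*Proof of Theorem 1.* Start with $Q=0$. For each $\beta\in A$ in order, set
$$c_\beta=\frac{f(p_\beta)-Q(p_\beta)}{N_\beta(p_\beta)},\qquad Q\leftarrow Q+c_\beta N_\beta.\tag{4}$$

*Correctness.* The denominator is nonzero because the generators in each coordinate are distinct. The step makes $Q(p_\beta)=f(p_\beta)$. If $\alpha$ precedes $\beta$, then $\alpha_i<\beta_i$ for some $i$. Thus $N_\beta$ has the factor $x_i-p_{i,\alpha_i}$, and the step leaves $Q(p_\alpha)$ unchanged.

The final $Q=\sum c_\beta N_\beta\in\Pi_{m,n}$ therefore agrees with $f$ at all $N$ nodes. Since $f$ is arbitrary, evaluation at the nodes maps the $N$-dimensional space $\Pi_{m,n}$ onto $\mathbb R^N$. It is then bijective, which is unisolvence.

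*Cost.* Store $Q$ as its vector $a$ of normal form coefficients. Let $v$ and $b$ be the product vectors of the tables
$$v_i(k)=(p_{i,\beta_i})^k,\qquad b_i(k)=\text{the coefficient of }t^k\text{ in }\omega_{i,\beta_i}.$$
Then $v$ lists the values of the monomials at $p_\beta$, and $b$ lists the normal form coefficients of $N_\beta$. So (4) reads
$$c_\beta=\frac{f(p_\beta)-\langle a,v\rangle}{\langle b,v\rangle},\qquad a\leftarrow a+c_\beta\,b.$$

The first table is computed in $O(mn)$ time. The second is carried along from step to step, starting with every row equal to the polynomial $1$. To pass to the next $\beta$, take the last $i$ with $\beta_1+\dots+\beta_i<n$, raise $\beta_i$ by one, and set the later entries to zero. Accordingly, update row $i$ by (2) and reset the later rows to the polynomial $1$. This also takes $O(mn)$ time.

By (3) and Lemma 1, each of the $N$ steps takes $O(N)$ time. We store only $\beta$, the generators, the two tables and the four vectors $a,b,c,v$. At the end, $a$ is the normal form of $Q_f$ and $c$ is its Newton form. ∎

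### 5.2 Properties of Multivariate Newton Polynomials

*Proof of Theorem 2.* Let $Q=\sum c_\alpha N_\alpha$. Since $N_\alpha$ is a product of univariate factors, each required number is the inner product of $c$ with the product vector of a table.

i) For $Q(x)$, take $u_i(k)=\omega_{i,k}(x_i)$.

ii) For $\partial_jQ(x)$, replace row $j$ of that table by $u_j(k)=\omega_{j,k}'(x_j)$.

iii) For the integral over $I_1\times\dots\times I_m$, take $u_i(k)=\int_{I_i}\omega_{i,k}(t)\,dt$.

By (2), the first two tables take $O(mn)$ time. The third takes $O(mn^2)$, by forming the coefficient lists and integrating term by term. Lemma 1 and (3) finish the proof. ∎

## 6 Approximation Theory

### 6.1 Newton–Chebyshev Nodes

*Proof of Theorem 3 i).* The numbers $t_j=\cos\frac{(2j+1)\pi}{2n+2}$ decrease in $j$ and satisfy $t_{n-j}=-t_j$. For $\alpha\in A$ we have $\alpha_2\le n-\alpha_1$, and so $t_{\alpha_2}\ge-t_{\alpha_1}$. Thus, for every $n$, all nodes lie in the half-space $x_1+x_2\ge0$.

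Choose a smooth $f\ne0$ with compact support in $\{x\in(-1,1)^m:x_1+x_2<0\}$. It extends to a smooth periodic function, and $S_nf=0$ for all $n$.

Let $q_n\in\Pi_{m,n}$ be the truncated Chebyshev series of $f$. Its coefficients decay faster than any power of the degree, because $f(\cos\theta_1,\dots,\cos\theta_m)$ is smooth and periodic. By Markov's inequality, the $H^k$ norms of the Chebyshev polynomials grow only polynomially. Hence $\|q_n-f\|_{H^k}=O(n^{-r})$ for every $r$. But $S_n(q_n-f)=q_n$ and $\|q_n\|\to\|f\|>0$, which gives the stated growth. ∎

The clause omitted in Remark 1 would not restore convergence. A node moved by it has first coordinate $t_n\to-1$, and so misses the support of $f$ for large $n$.

**Remark 2.** None of the four parts of [1, Main Result III] holds in the stated generality. Write $\Lambda$ for the norm of $S_n:H^k\to C^0$.

* Parts i) and ii) each imply $\Lambda=O(\log^m n)$ for the nodes above, contrary to Theorem 3 i). Their proof uses a lemma [1, Section 7.2] asserting that the Lebesgue constant cannot increase on passing to an initial segment of the nodes. However, $t_0-t_1=O(n^{-2})$, so these two nodes alone have a Lebesgue constant of order at least $n^2$. That of all $n+1$ Chebyshev nodes is $O(\log n)$.

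* Part iii) bounds the error, for each $i$, by a multiple of a derivative of $f$ of positive order in $x_i$. For $f=x_2^{n+1}$ and $i=1$ this bound is zero, although $f\notin\Pi_{m,n}$.

* Part iv) asserts $\|f-S_nf\|\le(1+\Lambda)\min_{q\in\Pi_{m,n}}\|f-q\|$. Take $m=n=k=1$ and the nodes $\pm\varepsilon$. Since $|g(\varepsilon)-g(-\varepsilon)|\le\sqrt{2\varepsilon}\,\|g'\|_{L^2}$, we have $\Lambda=O(\varepsilon^{-1/2})$. For $f(x)=\max(-1,\min(1,x/\varepsilon))$ the minimum over $q$ is at most $1$, while the error is $1/\varepsilon-1$. So the inequality fails for small $\varepsilon$.

### 6.2 Approximation Errors

We use Newton's univariate formula [10, Chapter 6]. For $g\in C^{n+1}[-1,1]$ and $t\in[-1,1]$, there is $\xi\in[-1,1]$ with
$$g(t)=\sum_{k=0}^n(D_kg)\,\omega_{m,k}(t)+\frac{g^{(n+1)}(\xi)}{(n+1)!}\,\omega_{m,n+1}(t).$$
The divided difference $D_kg$ is a fixed linear combination of $g(p_{m,0}),\dots,g(p_{m,k})$, and $|D_kg|\le\max|g^{(k)}|/k!$ for every $g\in C^k$. We iterate this formula, as is classical in two variables [10].

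*Proof of Theorem 3 ii).* It suffices to find some $T\in\Pi_{m,n}$ for which $|f-T|$ is bounded by the right side of (1). Indeed, if $|\alpha|=n+1$ and $\beta\in A$, then $\beta_i<\alpha_i$ for some $i$, so $N_\alpha(p_\beta)=0$. The bound thus vanishes at every node, which forces $T=S_nf$.

We construct $T$ by induction on $m$, for all $n\ge0$. For $m=0$ take $T=f$. Otherwise write $x=(y,t)$ and put $g_k(y)=D_kf(y,\cdot)$. For $|\gamma|=n+1-k$ we have $|\partial^\gamma g_k|\le\|\partial^{(\gamma,k)}f\|/k!$.

Let $T_k\in\Pi_{m-1,n-k}$ be the polynomial that the induction hypothesis provides for $g_k$, and set $T=\sum_{k=0}^nT_k(y)\,\omega_{m,k}(t)$. Then $|(g_k-T_k)\,\omega_{m,k}|$ is bounded by the sum of the terms of (1) with $\alpha_m=k$. The univariate remainder is bounded by the term with $\alpha_m=n+1$. Adding these bounds proves the claim. ∎

## 7 Discussion and Conclusions

The proof of Theorem 1 amounts to the following procedure.

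> **Algorithm 1.** Set $a=0$. For each $\beta\in A$ in lexicographic order:
>
> 1. List the monomial values $v$ at $p_\beta$ and the coefficients $b$ of $N_\beta$, by Lemma 1.
> 2. Set $c_\beta=(f(p_\beta)-\langle a,v\rangle)/\langle b,v\rangle$ and $a\leftarrow a+c_\beta b$.
>
> Return the normal form $a$ and the Newton form $c$.

Its ingredients are familiar. The closest antecedent is the hierarchical update of [4]. In one variable, updating coefficients in a fixed basis as nodes are added is known [11, 12]. Listing monomial values by nested loops is standard; see, for example, [13, Section 6]. Lemma 1 does this for an arbitrary table, and stopping as soon as the degree is used up keeps its constant independent of $m$.

In [3, Remark 2], repeated evaluation of partial interpolants is identified as the obstacle to quadratic time, and divided differences are used to avoid it. Lemma 1 makes that evaluation cheap enough for total degree. This removes the splitting theorems, the separate proof of unisolvence and the divided difference scheme of [1, 2, 3].

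Compared with [6], there are no triangular factors to construct, no truncated matrix products to justify and no runtime recurrence to solve. There is also no unspecified factor $\mathrm{poly}(m,n)$, which matters for a uniform quadratic bound when $m=1$ or $n=1$. Every vector of length $N$ is read from left to right, so no data structure for locating neighboring multi-indices is needed.

The gain is in simplicity. The algorithms of [5, 6, 7] are faster when $N$ is large relative to $m$ and $n$, and we make no claim about rounding errors. Theorem 3 i) concerns the stated order of the Chebyshev points. Other generators, such as real projections of Leja sequences on the disk, give Lebesgue constants bounded by a power of $N$ in each fixed dimension [4, 14]. We do not decide whether some reordering of the Chebyshev points gives convergence for all periodic $f\in H^k(\Omega)$ with $k>m/2$.
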